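\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Optimal Convergence Rate of Frank-Wolfe Algorithms\\ on General Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With away steps, the Frank-Wolfe algorithm converges linearly for smooth strongly convex objectives over polytopes. We show that no Frank-Wolfe algorithm has this property over all compact convex domains, when cost is measured in gradient evaluations and exact line searches. The result covers every method that stays in the convex hull of its atoms and calls the linear oracle only on gradients. On one random problem in $\R^4$ with bounded condition number, every such method almost surely has error at least $\exp(-C\sqrt k)$ after $k$ evaluations, for all large $k$. We give an affine invariant algorithm with a rate of this form on every domain. In dimension $d\ge4$, for any fixed and sufficiently large condition number, the deterministic complexity is $\Theta(d\log\frac1\eps)$ linear oracle calls and $\Theta(d\log^2\frac1\eps)$ gradients.
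\end{abstract}

The projected gradient method converges linearly for smooth strongly convex objectives, whatever the shape of the domain. The Frank-Wolfe algorithm \cite{FW56} replaces the projection by a linear minimization, and loses this property. Lacoste-Julien and Jaggi \cite{LJ13,LJ15} asked whether Frank-Wolfe type methods can recover it. They proved that away steps do so on polytopes, at a rate governed by the pyramidal width.

They also observed that the pyramidal width of a curved domain is zero. This could be a weakness of the analysis, of the away-step algorithm, or of the Frank-Wolfe principle itself. We show that it is a weakness of the principle, and we determine how much is lost.

\paragraph{Contributions.}
Our main result is a lower bound of $\exp(-C\sqrt k)$ on the error of all Frank-Wolfe algorithms after $k$ gradient evaluations and line searches (Theorem~\ref{thm:random}). The algorithm may be randomized and may use unlimited memory and computation. The problem is four-dimensional and does not depend on $k$, so the bound also excludes linear rates with problem-dependent constants. For deterministic algorithms, we obtain the dependence on the dimension and the condition number (Theorem~\ref{thm:det}). As a second contribution, we show that these bounds are essentially attained by an algorithm which corrects its weights using a volume barrier (Theorem~\ref{thm:upper}).

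\paragraph{Related Work.}
Away steps go back to \cite{Wol70,GM86}, and global linear rates on polytopes to \cite{GH16,LJ13,LJ15}. Beyond polytopes, linear rates are known for an interior optimum \cite{GM86}, for strongly convex domains with non-vanishing gradient \cite{LP66}, and for the spectrahedron, using several eigenvector computations per iteration \cite{Gar26}.

The earlier lower bounds that we know are of two kinds. Those of \cite{CC68,Wol70,HDZ26} hold in fixed dimension, but concern the classical algorithm. Those of \cite{Jag13,Lan13,GL26,Pok26} hold for whole classes of methods, but need a dimension that grows with the number of iterations. Our class consists of the \emph{hull-based} methods of \cite[Definition~2.3]{Pok26}, except that we charge for access to the objective. If the linear oracle may be called on \emph{arbitrary} directions, cutting-plane techniques \cite{NOR10} apply, and Halbey, Welzel and Pokutta \cite{HWP27} need only $O(\log\frac1\eps)$ calls to both oracles in fixed dimension. Together with their theorem, ours shows that the restriction to gradient directions costs a factor of $\log\frac1\eps$.

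Our hard problem couples two nested constructions in the style of Nemirovski and Yudin \cite{NY83}, one of them smoothed locally as in \cite{Nes05,GN15}. The idea of forcing a new binary search at every step of another one also underlies the lower bound for Tarski fixed points in \cite{EPRY20}. Our barrier comes from the $\ell_1$ position of Lewis \cite{Lew78}. It is a relative of the barriers of \cite{Vai96,LS14}, and centering the restricted problem is a familiar idea in column generation \cite{GV02}.

\section{Frank-Wolfe Algorithms, and Their Queries}

We consider the problem $\min_{x\in\D}f(x)$, with optimal value $f^*$, where $\D\subset\R^d$ is compact and convex and $f$ is convex and differentiable. The norm $\norm\cdot$ is Euclidean. We say that $f$ has \emph{condition number at most} $\kappa$ if it is $\mu$-strongly convex on $\D$ with $L$-Lipschitz gradient, where $L/\mu\le\kappa$.

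\begin{definition}\label{def:fw}
A \emph{Frank-Wolfe algorithm} receives a point $x^{(0)}\in\D$ and keeps a set of atoms $\A$, initially $\{x^{(0)}\}$. It accesses the problem through two kinds of queries, in any order.
\begin{itemize}
\item In a \emph{gradient query}, it names a segment in $\conv(\A)$, possibly a single point. It receives a minimizer $x$ of $f$ on the segment, together with $f(x)$ and $\nabla f(x)$.
\item In a \emph{linear query}, it names a point $x$ returned by an earlier gradient query. It receives a vertex (extreme point) $s\in\argmin_{s\in\D}\ip{\nabla f(x)}{s}$, which is added to $\A$.
\end{itemize}
Its iterates and its output lie in $\conv(\A)$.
\end{definition}

The definition includes the classical, away-step and pairwise algorithms, with exact line search or with prescribed or adaptive step-sizes. It includes fully corrective variants whose corrections are computed from gradient queries. It excludes methods that call the linear oracle on other vectors, such as averaged gradients or the gradients of an auxiliary projection problem.

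We write $h_k$ for the smallest value of $f-f^*$ on $\conv(\A)$ while at most $k$ gradient queries have been made. In the lower bounds, $x^{(0)}$ is a vertex and the linear oracle returns the lexicographically smallest minimizer.

\section{No Linear Convergence on General Domains}

Here $c$, $C$ and $\kappa_0$ denote positive absolute constants.

\begin{theorem}\label{thm:random}
There is a probability distribution on problems $(f,\D,x^{(0)})$ in $\R^4$, all with condition number at most $\kappa_0$, such that every Frank-Wolfe algorithm, randomized or not, almost surely satisfies
\[
h_k\ \ge\ \exp(-C\sqrt k)\qquad\text{for all sufficiently large }k .
\]
\end{theorem}

\begin{theorem}\label{thm:det}
Let $d\ge4$, $\kappa\ge\kappa_0$ and $\sigma:=\min\{d,\sqrt\kappa\}$. For every deterministic Frank-Wolfe algorithm there is a problem in $\R^d$, with condition number at most $\kappa$, such that for all $\eps\le\eps_0(d)$, reaching error $\eps$ takes at least
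\[
c\,d\log\tfrac1\eps\ \text{ linear queries}\qquad\text{and}\qquad
c\,d\,\frac{\sigma}{\log(2\sigma)}\,\log^2\tfrac1\eps\ \text{ gradient queries.}
\]
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:random}, any countable family of Frank-Wolfe algorithms fails to converge linearly on one common problem. In particular, the pyramidal width in \cite{LJ13} cannot be replaced by a quantity that is positive on all convex bodies, however the away-step rule is modified within Definition~\ref{def:fw}.
\end{remark}

\paragraph{Interpretation.}
We split the variable as $x=(u,v,w)$. The domain hides the optimal $u$, which has to be found by a binary search with about $\log\frac1\eps$ linear queries. The domain is wide in the $v$-directions, and its coarse atoms are slightly wider than its fine ones. A linear query therefore reveals a fine atom only if $\nabla_vf$ almost vanishes. A method with free directions would simply set this component to zero. A Frank-Wolfe algorithm has to find a point where it is small, and this is a second binary search. We build $f$ so that this search must be repeated whenever $u$ moves. The proofs are in Appendix~\ref{app:lower}.

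\section{An Affine Invariant Measure of Spread}

\paragraph{Scale.}
We use the curvature constant of \cite{Jag13}. It is the least $C_f$ such that
$f(x+\gamma(s-x))\le f(x)+\gamma\ip{\nabla f(x)}{s-x}+\frac{\gamma^2}2C_f$ for all $x,s\in\D$ and $\gamma\in[0,1]$. We put $\Gamma_f:=C_f+\max_\D f-f^*$.

\paragraph{The Volume of a Convex Combination.}
Let $\alpha$ be a probability vector on a list of atoms, with repetitions allowed, and let $x_\alpha:=\sum_v\alpha_vv$. We describe an atom by
\[
a(v):=\big(1,\ip{y_1}{v-x^{(0)}},\dots,\ip{y_{n-1}}{v-x^{(0)}}\big)\in\R^n,
\]
where the $y_i$ are differences of gradients selected by the algorithm. For $\tau>0$, define
\begin{equation}\label{eq:V}
V(\alpha):=\max_{z_v\in\R^n,\ \norm{z_v}\le1}\det\Big(\sum_v\alpha_v\,a(v)z_v^T\Big),
\qquad \Phi(\alpha):=f(x_\alpha)-\tau\log V(\alpha).
\end{equation}
These quantities involve no norm on $\D$. If $V(\alpha)>0$, fix a maximizing matrix $B$ in \eqref{eq:V}. For any $v\in\D$ put $b_v:=B^{-1}a(v)$ and $z_v:=b_v/\norm{b_v}$.

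\begin{lemma}\label{lem:lewis}
The function $\log V$ is concave. If $V(\alpha)>0$, the numbers $w_v:=\alpha_v\norm{b_v}$ satisfy $\sum_vw_vz_vz_v^T=I$, and hence $\sum_vw_v=n$.
\end{lemma}

We call $\alpha$ \emph{centered} if
\[
R(\alpha):=\sum_v\alpha_v\,\big|\tau(\norm{b_v}-n)-\ip{\nabla f(x_\alpha)}{v-x_\alpha}\big|\ \le\ \tau/8 .
\]
This can be checked with one gradient, and it holds for all good approximate minimizers of $\Phi$.

\begin{lemma}\label{lem:center}
If $\Phi(\alpha)\le\min\Phi+\dfrac{\tau^2}{512(C_f+2n\tau)}<\infty$, then $\alpha$ is centered.
\end{lemma}

\section{Optimal Convergence of Frank-Wolfe with Centering}

Algorithm~\ref{alg} gives weight to the Frank-Wolfe vertex, and changes the other weights so that the average of $a(v)$ stays fixed. This increases $V$. Either $\Phi$ decreases as a result, or the algorithm has found a direction of curvature that $a$ does not yet see.

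\begin{algorithm}[ht]
\caption{Frank-Wolfe Algorithm with Centering}\label{alg}
\DontPrintSemicolon
Put all weight on $x^{(0)}$, and let $n:=1$, $\tau:=\infty$\;
\For{$k=0,1,\dots$}{
Let $s\in\argmin_{s\in\D}\ip{\nabla f(x^{(k)})}{s}$ and $g_k:=\ip{\nabla f(x^{(k)})}{x^{(k)}-s}$; stop if $g_k=0$\;
\eIf{$g_k\le n\tau$}{$\tau:=g_k/(2n)$ \hfill\emph{(shrink step)}\;}{
Let $\alpha'_v:=\alpha_v(1-\frac18\ip{z_v}{z_s})$ for the old atoms; append $s$, with $\alpha_s:=0$, $\alpha'_s:=\frac1{8\norm{b_s}}$\;
Let $y:=\nabla f(x_{\alpha'})-\nabla f(x^{(k)})$ and $q_k:=\ip{y}{x_{\alpha'}-x^{(k)}}$\;
\eIf{$q_k\le\tau/32$}{$\alpha:=\alpha'$ \hfill\emph{(exchange step)}\;}
{$\alpha:=\alpha+\frac{\tau}{32q_k}(\alpha'-\alpha)$, \ $y_n:=y$, \ $n:=n+1$ \hfill\emph{(lifting step)}\;}
}
Replace $\alpha$ by centered weights with no larger value of $\Phi$, and let $x^{(k+1)}:=x_\alpha$\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
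Let $\D\subset\R^d$ be compact and convex, and let $f$ be convex with $C_f<\infty$. For $0<\eps<\Gamma_f$, put $\Lambda:=\log(2(d+1)\Gamma_f/\eps)$. Then Algorithm~\ref{alg} reaches $f(x^{(k)})-f^*\le g_k\le\eps$ for some
\[
k\ \le\ 500\,(d+1)\,\Lambda .
\]
It can be implemented with $O(d^2\Lambda^2)$ gradient queries in total, using no norm and no problem parameter. If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\mu$ and $L$ are known, then $O(d\sqrt{L/\mu}\,\Lambda^2)$ gradient queries suffice.
\end{theorem}

\paragraph{Interpretation.}
As $\eps\to0$, Theorems~\ref{thm:det} and~\ref{thm:upper} agree up to an absolute constant for linear queries, and up to the factor $\log(2\sigma)$ for gradient queries. For fixed $\kappa\ge\kappa_0$, the optimal deterministic rate is therefore $h_k=\exp(-\Theta(\sqrt{k/d}))$. Algorithm~\ref{alg} does converge linearly if only linear queries are counted. By Theorem~\ref{thm:random}, any algorithm with this property needs $\Omega(\log\frac1\eps)$ gradient queries per linear query in the worst case.

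\begin{remark}
The bounds count queries, and we make no claim that centering is cheap in arithmetic. We do not know whether the factor $\log(2\sigma)$ can be removed, or whether randomization improves the dependence on $d$.
\end{remark}

\appendix

\section{Lower Bounds for All Frank-Wolfe Algorithms}\label{app:lower}

Fix integers $p,m\ge1$ and write $x=(u,v,w)\in\R^p\times\R^{m+1}\times\R$, so that $d=p+m+2$. The symbol $C_m$ denotes constants that depend only on $m$.

\subsection{Nested Pieces}

We use one construction twice. Write each index $j\ge1$ as $j=lm+i$ with $1\le i\le m$, and call $l\ge0$ its \emph{level}. The construction depends on a second norm $|\cdot|$, a ratio $\theta$, a sequence of \emph{normals} $\nu_j$, and a convex function $\omega$ with $15(t-3)_+\le\omega(t)\le15(t-2)_+$. The admissible choices are as follows.
\begin{itemize}
\item \emph{Inner version, for the objective.} The space is $\R^{m+1}$, with $|\cdot|=\norm\cdot$ and $\theta=10^{-3}/\sqrt m$. The normals of each level are orthonormal. The function $\omega$ is a fixed smooth function that is affine on $[3,\infty)$.
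\item \emph{Outer version, for the domain.} The space is $\R^p$, and $p$ takes the place of $m$. We use $|\cdot|=\sqrt p\,\norm\cdot_\infty$, $\theta=10^{-3}$ and $\omega(t)=15(t-2)_+$. The normals of each level are the coordinate vectors, in any order and with any signs.
\end{itemize}
Put $\Delta_l:=-m^{-1/2}\sum_{i=1}^m\nu_{lm+i}$. In both versions,
\begin{equation}\label{eq:norms}
\norm z\le|z|,\qquad \norm{\Delta_l}=|\Delta_l|=1,\qquad \theta\sqrt m\,|\ip{\nu_j}{z}|\le10^{-3}|z| .
\end{equation}
Define scales $r_l:=\theta^l$ and centers $c_0:=0$, $c_{l+1}:=c_l+r_l\Delta_l$, with limit $c_\infty$. Then $|c_{l'}-c_l|\le1.01\,r_l$ for $l\le l'\le\infty$. With $\zeta_l:=(z-c_l)/r_l$, the $j$-th \emph{piece} is
\[
P_j(z):=r_l^2\Big(\tfrac12\norm{\zeta_l}^2+\omega(|\zeta_l|)+12\sqrt m\,\ip{\nu_j}{\zeta_l}+9-\tfrac im\Big).
\]
It depends only on $\nu_1,\dots,\nu_j$, and $P_j(z)\to\frac12\norm{z-c_\infty}^2$ as $j\to\infty$. Let $\bar P_l$ be the maximum of the pieces of level $l$, and let $\delta_j:=r_l^2/m$. We say that piece $j$ \emph{shields} $z$ if $P_{j'}(z)\le P_j(z)-\delta_j$ for all $j'>j$ and all admissible choices of the later normals.

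\begin{lemma}\label{lem:pieces}
Fix $z$, let $j$ have level $l$, and let $t:=|\zeta_l|$.
\begin{enumerate}
\item[(a)] We have $\bar P_l\ge-28r_l^2$. Every piece of a later level is at most $\bar P_l+(38-t)r_l^2$.
\item[(b)] If $|\zeta_{l+1}|\le40$, then $\bar P_l\le-r_l^2$. This holds in particular at $z=c_\infty$.
\item[(c)] Suppose that $\sqrt m\ip{\nu_j}{\zeta_l}\ge-\frac14$, and that no admissible later normal of level $l$ has a larger inner product with $\zeta_l$ than $\nu_j$. Then piece $j$ shields $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j'$ have level $l'>l$. Its quadratic term is at most $r_l^2(\frac12\norm{\zeta_l}^2+1.01t+0.52)$. Since $|z-c_{l'}|\le r_l(t+1.01)$ and $r_{l'}\le\theta r_l$, the bounds \eqref{eq:norms} show that its other terms sum to at most $r_l^2(0.027(t+1.01)+10^{-5})$. Hence
\begin{equation}\label{eq:later}
P_{j'}\le r_l^2\big(\tfrac12\norm{\zeta_l}^2+1.1t+0.6\big).
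\end{equation}
(a) The average of $\sqrt m\ip{\nu_j}{\zeta_l}$ over level $l$ is $-\ip{\Delta_l}{\zeta_l}\ge-t$. So $\bar P_l\ge r_l^2(\frac12\norm{\zeta_l}^2+\omega(t)-12t+8)$. Now use \eqref{eq:later} and $\omega(t)-12t+8\ge\max\{-28,\,3t-37\}$.

(b) Here $\zeta_l=\Delta_l+\theta\zeta_{l+1}$, so $t\le1.04$ and $\omega(t)=0$. By \eqref{eq:norms}, $P_j/r_l^2\le0.55-12+0.48+9<-1$.

(c) Within level $l$, the term $-i/m$ gives the margin. For later levels, \eqref{eq:later} gives $(P_j-P_{j'})/r_l^2\ge\omega(t)-1.1t+4.4\ge1$.
\end{proof}

\subsection{The Objective}

We let the inner normals depend smoothly on $u\in\R^p$. This gives centers $c_l(u)$ and pieces $P_j(u,v)$ on $\Omega:=\R^p\times\{\norm v<4\}$. Such a field of normals is \emph{slow} if
\[
\norm{D\nu_j}\le\eta\,r_l^{-3/4},\qquad\norm{D^2\nu_j}\le\eta\,r_l^{-3/2}\qquad\text{for all }j,
\]
where $\eta=\eta(m)\le1$ is chosen in the next proof. Define the smoothed maximum
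\begin{equation}\label{eq:G}
G_N(u,v):=\max\Big\{\sum_{j\le N}\big(\lambda_jP_j(u,v)-\tfrac12\delta_j\lambda_j^2\big)\ :\ \lambda\ge0,\ \sum_{j\le N}\lambda_j=1\Big\},
\end{equation}
and let $G=G_\infty$ be its increasing limit. For a number $M>0$, put
\[
H_N:=\tfrac12\norm u^2+G_N,\qquad F_N:=H_N+Mw,\qquad F:=F_\infty .
\]

\begin{lemma}\label{lem:obj}
The following hold for every slow field and all $1\le N\le\infty$.
\begin{enumerate}
\item[(a)] On $\Omega$, the function $H_N$ is $\frac12$-strongly convex with $L$-Lipschitz gradient, where $L=C_0m^2$ and $C_0\ge1$ is absolute.
\item[(b)] $F_N$ has a unique minimizer on each segment in $\Omega\times\R$. Suppose a second slow field agrees with the first on all levels below $l$, and $N,N'\ge\max\{1,lm\}$. Then the minimizers of $F_N$ and of the second field's $F'_{N'}$ have $u$-components within $C_mr_l$ of each other.
\item[(c)] We have $G\ge0$ and $G(u,c_\infty(u))=0$.
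\item[(d)] Suppose piece $j$, of level $l$, shields $v$ for the normals at $u$. Then $G$ and $G_j$ have the same value and gradient at $(u,v)$, and at this point
\[
r_l\le\sqrt m\,\norm{\nabla_vG},\qquad\norm{\nabla_uG}\le\sqrt L\,\norm{\nabla_vG}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $P_{j'}\le P_j-\delta_j$ at a point, then moving the weight of $j'$ to $j$ does not decrease the sum in \eqref{eq:G}. Piece $j'$ can therefore be discarded there.

(a) We show that $H_N-\frac14\norm\cdot^2$ and $\frac L2\norm\cdot^2-H_N$ are convex. These properties are local, and they pass to the limit, which is finite by Lemma~\ref{lem:pieces}(a). So let $N$ be finite and fix a point $X=(u,v)$.

\emph{Only two levels matter.} Let $l^*$ be the first level with $\norm{\zeta_{l^*}}\ge40$, or the level of $N$ if that comes earlier. Levels above $l^*$ can be discarded by Lemma~\ref{lem:pieces}(a). Pieces of levels below $l^*-1$ are at most $-10^6r_{l^*-1}^2$ by Lemma~\ref{lem:pieces}(b), while $\bar P_{l^*-1}\ge-28r_{l^*-1}^2$, so they can be discarded as well. The inequalities are strict, so they persist near $X$. Each remaining level $l$ has $\norm{\zeta_l}\le41/\theta$ at $X$.

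\emph{Derivatives of the remaining pieces.} Summing geometric series gives $\norm{Dc_l}\le C_m\eta$ and $\norm{D^2c_l}\le C_m\eta r_l^{-1/2}$. Thus the first and second $u$-derivatives of $\zeta_l$ and $\nu_j$ are at most $C_m\eta/r_l$ and $C_m\eta/r_l^2$, respectively. Now $P_j/r_l^2$ is a smooth function of $(\zeta_l,\nu_j)$, which ranges over a bounded set. The chain rule gives
\[
\norm{\nabla_uP_j}\le C_m\eta\,r_l,\qquad\norm{\nabla^2_{uu}P_j}+\norm{\nabla^2_{uv}P_j}\le C_m\eta,\qquad I\preceq\nabla^2_{vv}P_j\preceq CI,
\]
with $C$ absolute. Choose $\eta$ so small that $\norm{\nabla_uP_j}\le r_l$ and that the Hessian of $\tilde P_j:=\frac12\norm u^2+P_j$ lies strictly between $\frac12I$ and $(C+1)I$. Near $X$, the function $H_N$ is then a maximum of $\frac12$-strongly convex functions.

\emph{Smoothness.} Let $\lambda$ be optimal at $X$, and put $s_j:=\tilde P_j(X+h)-\tilde P_j(X)$. Strong concavity in $\lambda$ gives, for small $h$ and any $b\in\R$,
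\[
H_N(X+h)\le H_N(X)+\sum_j\lambda_js_j+\sum_j\frac{(s_j-b)^2}{2\delta_j},
\]
where the sums run over the remaining pieces. We have
\[
\nabla\tilde P_j(X)=(u,\,v-c_\infty(u))+12\sqrt m\,r_l\,(0,\nu_j)+o_j,\qquad\norm{o_j}\le18r_l .
\]
Take $b:=\ip{(u,v-c_\infty(u))}{h}$. By orthonormality, each of the two levels contributes at most $(12^2+18^2)m^2\norm h^2+o(\norm h^2)$ to the last sum. Hence $H_N(X+h)+H_N(X-h)-2H_N(X)\le L\norm h^2+o(\norm h^2)$, with $L=C_0m^2$. As this holds at every $X$, the continuous function $\frac L2\norm\cdot^2-H_N$ is convex.

(b) Along a nontrivial segment, $F_N$ is strictly convex or strictly monotone. This gives uniqueness. For $l\ge1$, move the weight of all levels $\ge l$ to the largest piece of level $l-1$. By Lemma~\ref{lem:pieces}(a), $0\le G_N-G_{lm}\le39r_{l-1}^2$. The same lemma gives $|G_N|\le C_m$ on $\Omega$, which handles $l=0$. In all cases $|F_N-F'_{N'}|\le C_mr_l^2$. By strong convexity, the $u$-components satisfy $\frac14\norm{u-u'}^2\le2C_mr_l^2$.

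(c) We have $G\ge P_j-\delta_j/2$, and the right side tends to $\frac12\norm{v-c_\infty(u)}^2$. At $v=c_\infty(u)$ all pieces are negative.

(d) Discarding the later pieces gives $G=G_j$ at the point. Since $G\ge G_j$ everywhere, the gradients agree too. Shielding gives $P_j\ge\delta_j+\lim_{j'}P_{j'}\ge\delta_j$, so $G\ge\delta_j/2$. The function $G(u,\cdot)$ is $1$-strongly convex with minimum $0$, so $2G\le\norm{\nabla_vG}^2$. Finally, $G(\cdot,v)$ is nonnegative and $L$-smooth on $\R^p$, so $\norm{\nabla_uG}^2\le2LG$.
\end{proof}

\subsection{The Domain}

We mark outer objects by a hat, and use $q$ for their indices and $\ell$ for their levels. Thus $\hat r_\ell=10^{-3\ell}$. The function $\hat P_q(z)-\frac12\norm z^2$ is a maximum of $2p+1$ affine functions. We write it as
\[
\hat P_q(z)-\tfrac12\norm z^2=\max_{(u,w)\in K_q}\big(-\ip zu-Mw\big)
\]
with a finite set $K_q$. The vectors $(u,Mw)$ that occur are bounded in terms of $p$ alone. They tend to $(\hat c_\infty,-\frac12\norm{\hat c_\infty}^2)$ as $q\to\infty$. The hard problem is
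\[
A_q:=\{(u,v,w):(u,w)\in K_q,\ \norm v\le2+\tfrac1q\},\qquad
\D:=\overline{\conv}\bigcup_{q\ge1}A_q,\qquad f:=M^2e^{F/M^2}.
\]
The Hessian of $f$ is, almost everywhere,
\[
e^{F/M^2}\big(\operatorname{diag}(\nabla^2H_\infty,0)+gg^T\big),\qquad g=(\nabla H_\infty/M,\,1).
\]
Near $\D$, both $F$ and $\nabla H_\infty$ are bounded in terms of $d$. We fix $M=M(d)$ so large that this Hessian lies between $\frac14I$ and $2LI$. The condition number is then at most $\kappa_0m^2$, where $\kappa_0:=8C_0$.

Gradient queries for $f$ and for $F$ are equivalent. A linear query at $(u,v,w)$ has direction proportional to $(z,y,M)$, where
\[
z:=u+\nabla_uG,\qquad y:=\nabla_vG .
\]
We fix $\hat\nu_1$ once and for all. As $x^{(0)}$ we take a vertex of $\conv(A_1)$ with $\norm v=3$. It is also a vertex of $\D$.

Up to a term that does not depend on $q$, the minimum of the query direction over $A_q$ is $-S_q$, where $S_q:=\hat P_q(z)+\norm y/q$. Suppose the first $q$ outer normals are known, and put $\D_q:=\conv(A_1\cup\dots\cup A_q)$. We call a linear query \emph{idle} if
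\[
\sup_{q'>q}S_{q'}<\max_{q'\le q}S_{q'}
\]
for all admissible later normals, and \emph{useful} otherwise. An idle query has the same minimizers over $\D$ and over $\D_q$. Its answer is therefore determined by the known normals.

\begin{lemma}\label{lem:dom}
Suppose the first $q$ outer normals are known.
\begin{enumerate}
\item[(a)] If $q$ has level $\ell$, then $f-f^*\ge10^{-6\ell}$ on $\D_q$.
\item[(b)] If a known piece of level $\ell$ shields $z'$, then every query with $\norm{z-z'}\le\hat r_\ell/(100p^{3/2})$ is idle.
\item[(c)] Let $q+1$ have level $\ell\ge\ell_0(d)$. If a useful query is made at a point shielded by an inner piece of level $l$, then $r_l\le\hat r_\ell^{\,7/4}$ and $\norm{z-u}\le\hat r_\ell^{\,7/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The point with $u=\hat c_\infty$, $v=c_\infty(u)$ and $Mw=-\frac12\norm u^2$ lies in $\D$ and has $F=0$. So $f^*\le M^2$. On $\D_q$, Lemma~\ref{lem:pieces}(b) gives
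\[
F\ge\tfrac12\norm u^2+Mw\ge\ip{\hat c_\infty}{u}-\tfrac12\norm{\hat c_\infty}^2+Mw\ge-\max_{q'\le q}\hat P_{q'}(\hat c_\infty)\ge\hat r_\ell^2 .
\]
Now use $f\ge M^2+F$.

(b) The difference between the shielding piece and any later piece is at least $\hat r_\ell^2/p$ at $z'$. It is Lipschitz for $|\cdot|$ with constant $(1.01+2\cdot27)\hat r_\ell<56\hat r_\ell$. Since $|z-z'|\le\hat r_\ell/(100p)$, it is at least $0.44\,\hat r_\ell^2/p$ at $z$. The terms $\norm y/q'$ only favor the earlier piece.

(c) Let $P$ be the largest value at $z$ of an outer piece of level $\ell-1$. Then $\max_{q'\le q}S_{q'}\ge P+\norm y/q$. By Lemma~\ref{lem:pieces}(a), $S_{q'}\le P+38\hat r_{\ell-1}^2+\norm y/(q+1)$ for all $q'>q$. A useful query therefore has
\[
\norm y\le38\,q(q+1)\,\hat r_{\ell-1}^2\le38\cdot10^6p^2(\ell+1)^2\,\hat r_\ell^2 .
\]
For large $\ell$, both claims follow from Lemma~\ref{lem:obj}(d).
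\end{proof}

In both proofs below, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. We put $\rho_l:=Kr_l^{3/4}$ with $K=K(m)$ large. In particular, the distance in Lemma~\ref{lem:obj}(b) is less than $\rho_l$.

\subsection{Proof of Theorem~\ref{thm:random}}

\paragraph{The Distribution.}
Take $p=m=1$, so that $r_l=\hat r_l$ and each level has one piece. The outer normals after the first are independent uniform signs. The inner normal of level $l$ is $\nu_{l+1}(u):=(\cos\varphi_l(u),\sin\varphi_l(u))$, where
\[
\varphi_l(u):=\sum_{i\in\mathbb Z}\chi\big(2|u/\rho_l-i|\big)\,\vartheta_{l,i}
\]
and the angles $\vartheta_{l,i}$ are independent and uniform on $[0,2\pi)$. For large $K$, every realization is slow.

We condition on the random seed of the algorithm. We reveal signs and angles during the run, in such a way that all answers, and the choice of the next variable to reveal, are determined by the variables already revealed. The others then remain independent and uniform.

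\paragraph{Gradient Queries.}
Fix a queried segment. For $l\ge1$, let $x_l$ minimize $F_l$ on it, and let $a_l$ be the $u$-component of $x_l$. Let $a_0$ be the value that $a_1$ would have if all angles were zero. By Lemma~\ref{lem:obj}(b),
\begin{equation}\label{eq:anchor}
|a_{l'}-a_l|\le Cr_l<\rho_l\qquad\text{for all }l'>l .
\end{equation}
We process the query in \emph{stages} $l=0,1,\dots$, and call $a_l$ the \emph{anchor} of stage $l$. This stage reveals all $\vartheta_{l,i}$ with $|i-a_l/\rho_l|\le2$, which determines $\varphi_l$ within distance $\rho_l$ of $a_l$. By \eqref{eq:anchor} and induction, two realizations that agree on the revealed variables have the same $F_{l+1}$ near $x_{l+1}$. By convexity they have the same minimizer, so $x_{l+1}$ is determined.

If the piece of level $l$ shields $x_{l+1}$, we stop. By Lemma~\ref{lem:obj}(d), $x_{l+1}$ then satisfies the optimality condition for $F$ on the segment, and the whole answer is determined.

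Call stage $l$ \emph{fresh} if the angle $\vartheta_{l,i}$ with $i$ nearest to $a_l/\rho_l$ had not been revealed before. We claim that a fresh stage ends its query with conditional probability at least an absolute constant $\pi_0>0$.

At a fresh stage, $\nu_{l+1}(a_l)$ is uniform on the circle. Write $x_{l+1}=(u,v,w)$. The vector $\zeta':=(v-c_l(a_l))/r_l$ lies on a line in $\R^2$ that is determined before the stage. Choose a unit vector $\nu^\circ$ whose inner product with all points of this line is nonnegative. With probability $\pi_0$ we have $\norm{\nu_{l+1}(a_l)-\nu^\circ}\le1/400$. By \eqref{eq:anchor} and the derivative bounds, $\norm{\zeta_l-\zeta'}$ and $\norm{\nu_{l+1}(u)-\nu_{l+1}(a_l)}$ are $O(1/K)$, where $\zeta_l$ is evaluated at $x_{l+1}$. If $\norm{\zeta_l}\ge40$, the point is shielded by Lemma~\ref{lem:pieces}(a). Otherwise $\ip{\nu_{l+1}(u)}{\zeta_l}\ge-\frac1{10}-O(1/K)\ge-\frac14$, and it is shielded by Lemma~\ref{lem:pieces}(c). This proves the claim.

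Only finitely many stages of a query can fail to be fresh, so every query ends almost surely. By the strong law for martingales with bounded increments, the following holds almost surely.
\begin{itemize}
\item[(E1)] For all large $n$, making $n$ fresh stages takes at least $\pi_0n/2$ gradient queries.
\end{itemize}
A stage that is not fresh has its anchor within $3\rho_l$ of the anchor of stage $l$ of an earlier query. Iterating gives a second fact.
\begin{itemize}
\item[(E2)] Among the first $k$ gradient queries, the anchor of any stage $l$ is within $3k\rho_l$ of the anchor of a fresh stage $l$.
\end{itemize}

\paragraph{Linear Queries.}
An idle query reveals nothing. For a useful query, we reveal outer signs one at a time until the newest piece shields $z$. The query is then idle by Lemma~\ref{lem:dom}(b). Each sign ends this process with probability at least $\frac12$, by Lemma~\ref{lem:pieces}(c). Let $z_i$ belong to the $i$-th useful query, and let $\ell_i\ge i$ be the level of the first sign that it reveals. The strong law and the Borel--Cantelli lemma give the following, almost surely.
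\begin{itemize}
\item[(E3)] For all large $n$, revealing $n$ signs takes at least $n/3$ useful queries. For all large $i$, the $i$-th useful query reveals at most $\sqrt{\ell_i}$ signs.
\end{itemize}

\paragraph{Counting.}
Suppose that $k$ gradient queries and $T$ useful queries have been made, where $T$ is large. We show that $k\ge cT^2$, and may assume $k\le T^2$.

Let $T/2\le i\le T$ and $\ell:=\ell_i$, so that $k\le4\ell^2$. By Lemma~\ref{lem:dom}(c), the gradient query behind $z_i$ went through all stages $l$ with $\frac32\ell\le l\le\frac74\ell$. There are at least $\ell/5$ of these, and each has $\rho_l\le K\hat r_\ell^{\,9/8}$. By (E2), \eqref{eq:anchor} and Lemma~\ref{lem:dom}(c), at least $\ell/5$ fresh stages have their anchors within
\begin{equation}\label{eq:radius}
(3k+2)K\hat r_\ell^{\,9/8}\le(12\ell^2+2)K\hat r_\ell^{\,9/8}
\end{equation}
of $z_i$. By Lemma~\ref{lem:dom}(b) and (E3), every later $z_{i'}$ is at distance more than $10^{-3\sqrt\ell}\,\hat r_\ell/100$ from $z_i$. For large $\ell$ this exceeds twice the bound \eqref{eq:radius}, and the radius for $i'$ is smaller than the radius for $i$. So different $i$ yield disjoint sets of fresh stages. There are thus at least $\frac T2\cdot\frac T{10}$ fresh stages, and (E1) gives $k\ge\pi_0T^2/40$.

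By (E3), for all large $k$ at most $C\sqrt k$ signs are revealed while at most $k$ gradient queries have been made. All atoms found lie in the corresponding $\D_q$, and Lemma~\ref{lem:dom}(a) gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

Take $m:=\min\{\lfloor d/2\rfloor-1,\lfloor\sqrt{\kappa/\kappa_0}\rfloor\}$ and $p:=d-m-2$. Then $p\ge d/4$ and $c\sigma\le m\le\sigma$, and the condition number is at most $\kappa$. We choose the normals in response to the queries.

\paragraph{Gradient Queries.}
Let $e_1,\dots,e_{m+1}$ be the standard basis. For $j=lm+i$ we use
\[
\nu_j(u):=Q_{lm+1}(u)\cdots Q_j(u)\,e_i,
\]
where $Q_j(u)$ is a rotation that fixes $e_1,\dots,e_{i-1}$. The normals of each level are then orthonormal. Write $\rho(j):=\rho_l$. Initially every $Q_j$ is the identity. We will modify $Q_j$ on disjoint balls of radius $2\rho(j)$, setting
\begin{equation}\label{eq:bump}
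Q_j(u):=\exp\big(\chi(\norm{u-a}/\rho(j))\,Y\big)
\end{equation}
on the ball with center $a$, where $Y$ is skew-symmetric and $\norm Y\le\pi$. For large $K$ all such fields are slow. They remain slow if one $Q_j$ is replaced by a constant rotation.

Given a queried segment, let its \emph{anchor} $a$ be the $u$-component of the minimizer of the current $F$. Let its \emph{depth} $j=lm+i$ be the least index such that no earlier query of depth at least $j$ has its anchor within $4\rho(j)$ of $a$. Minimality gives the following property.
\begin{itemize}
\item[(P)] For a query of depth $j\ge2$ with anchor $a$, some earlier query of depth at least $j-1$ has its anchor within $4\rho(j-1)$ of $a$.
\end{itemize}
Let $W:=\operatorname{span}(e_i,\dots,e_{m+1})$, which has dimension at least two. For a unit vector $\xi\in W$, temporarily replace $Q_j$ by a constant rotation of $W$ taking $e_i$ to $\xi$. Let $x_\xi$ minimize the resulting $F_j$ on the segment. By Lemma~\ref{lem:obj}(b), $x_\xi$ is unique, hence continuous in $\xi$, and its $u$-component is at distance less than $\rho(j)$ from $a$.

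For $x=(u,v,w)$, let $E(x)$ be the projection onto $W$ of $(Q_{lm+1}(u)\cdots Q_{j-1}(u))^T\zeta_l$. It does not depend on $\xi$. We claim that some $\xi$ satisfies
\begin{equation}\label{eq:align}
\ip{\xi}{E(x_\xi)}=\norm{E(x_\xi)} .
\end{equation}
This is clear if some $E(x_\xi)$ vanishes. Otherwise, note that the unit sphere of $W$ is connected, so the points $x_\xi$ form a closed subsegment. The continuous map $x\mapsto x_{E(x)/\norm{E(x)}}$ sends this subsegment to itself. Any fixed point gives \eqref{eq:align}.

We now apply \eqref{eq:bump} at the anchor, with $Y$ acting on $W$ and $e^Ye_i=\xi$. By the choice of depth, the new ball is disjoint from the earlier balls of $Q_j$. The new $F_j$ agrees with the temporary one near $x_\xi$. By \eqref{eq:align} and Lemma~\ref{lem:pieces}(c), piece $j$ shields $x_\xi$. By Lemma~\ref{lem:obj}(d), $x_\xi$ minimizes $F$ on the segment, and we return it with its value and gradient.

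Earlier answers remain correct. Those of depth less than $j$ do not depend on $Q_j$, since they are shielded. Those of depth at least $j$ have $u$-components at distance more than $3\rho(j)$ from $a$, outside the new ball. Each $Q_j$ is modified on a locally finite family of balls. The limiting field is therefore slow and consistent with all answers.

\paragraph{Linear Queries.}
An idle query is answered from $\D_q$. At a useful query we fix the next outer normal. Among the signed coordinate vectors still admissible in its level $\ell$, we take one with the largest inner product with $z-\hat c_\ell$. The new piece shields $z$ by Lemma~\ref{lem:pieces}(c), so the query becomes idle. Normals that are never fixed are chosen arbitrarily. This defines one problem for the entire run.

\paragraph{Counting.}
Consider a useful query that fixes a normal of level $\ell$, where $\ell$ is large in terms of $d$. Let $J$ be the interval of inner indices whose scale satisfies $\hat r_\ell^{\,7/4}<r_l\le\hat r_\ell^{\,3/2}$. Since $\theta=10^{-3}/\sqrt m$,
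\[
\frac{m\ell}{16\log(2m)}\le|J|\le m(\ell+1).
\]
By Lemma~\ref{lem:dom}(c), the underlying gradient query has depth greater than $\max J$. Starting from it, apply (P) $|J|$ times. The depth never falls below $\min J$, so each application moves the anchor by at most $4K\hat r_\ell^{\,9/8}$. We obtain $|J|$ distinct gradient queries whose anchors are within
\[
(4|J|+1)K\hat r_\ell^{\,9/8}+\hat r_\ell^{\,7/4}<\frac{\hat r_\ell}{200p^{3/2}}
\]
of $z$. By Lemma~\ref{lem:dom}(b), these sets of gradient queries are disjoint for different useful queries.

By Lemma~\ref{lem:dom}(a), error $\eps$ requires that a normal of some level $\ell^*\ge\frac1{14}\log\frac1\eps$ has been fixed. This takes at least $p\ell^*$ linear queries. Each level $\ell$ with $1\le\ell<\ell^*$ accounts for $p$ useful queries. For a threshold $\ell_1(d)$, the number of gradient queries is therefore at least
\[
\sum_{\ell_1(d)\le\ell<\ell^*}\frac{p\,m\,\ell}{16\log(2m)}\ \ge\ c\,d\,\frac{\sigma}{\log(2\sigma)}\log^2\tfrac1\eps
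\]
when $\eps\le\eps_0(d)$. \qed

\section{Convergence of Frank-Wolfe with Centering}

\subsection{Properties of the Volume}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
We can write $V(\alpha)$ as the maximum of $\det B$ over $B=\sum_va(v)\zeta_v^T$ with $\norm{\zeta_v}\le\alpha_v$. By polar decomposition, we may require $B$ to be symmetric positive semidefinite. The constraints are then jointly convex in $(\alpha,\zeta,B)$, and $\log\det$ is concave. Hence $\log V$ is concave.

Let $(\bar z_v)$ be a maximizer in \eqref{eq:V} with matrix $B$. Replacing one $\bar z_v$ by $z$ multiplies the determinant by $1+\alpha_v\ip{z-\bar z_v}{b_v}$. So $\bar z_v=z_v$ whenever $\alpha_v>0$, and $I=B^{-1}B=\sum_vw_vz_vz_v^T$.
\end{proof}

For numbers $u_v$, put $E_u:=\sum_vw_vu_vz_vz_v^T$. With the vectors $z_v$ kept fixed, the weights $\alpha_v(1+u_v)$ produce the matrix $B(I+E_u)$. Lemma~\ref{lem:lewis} gives $\norm{E_u}_{\rm op}\le\max_v|u_v|$. Together with $2u_vu_{v'}\le u_v^2+u_{v'}^2$, it also gives
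\begin{equation}\label{eq:frob}
\norm{E_u}_F^2=\sum_{v,v'}w_vw_{v'}u_vu_{v'}\ip{z_v}{z_{v'}}^2\le\sum_vw_vu_v^2 .
\end{equation}
We combine this with the inequality
\begin{equation}\label{eq:logdet}
\log\det(I+X)\ge\tr X-\norm X_F^2\qquad\text{for symmetric $X$ with }\norm X_{\rm op}\le\tfrac12 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Let $e_v:=\tau(\norm{b_v}-n)-\ip{\nabla f(x_\alpha)}{v-x_\alpha}$, so that $\sum_v\alpha_ve_v=0$. Put $u_v:=\frac12(\operatorname{sgn}e_v-\sum_{v'}\alpha_{v'}\operatorname{sgn}e_{v'})$. Then $|u_v|\le1$, $\sum_v\alpha_vu_v=0$ and $\sum_v\alpha_vu_ve_v=R(\alpha)/2$. The weights $\alpha^\gamma_v:=\alpha_v(1+\gamma u_v)$ form a probability vector for $\gamma\in[0,1]$. For $\gamma\le\frac12$, the curvature bound, \eqref{eq:frob} and \eqref{eq:logdet} give
\[
\Phi(\alpha^\gamma)\le\Phi(\alpha)-\tfrac\gamma2R(\alpha)+\tfrac{\gamma^2}2(C_f+2n\tau).
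\]
If $R(\alpha)>\tau/8$, the choice $\gamma=\tau/(16(C_f+2n\tau))$ contradicts the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Exchange Steps.}
Suppose that $g_k>n\tau$. Write $x:=x^{(k)}$, $x':=x_{\alpha'}$, $\beta:=\alpha'_s$ and $u_v:=\frac18\ip{z_v}{z_s}$. By Lemma~\ref{lem:lewis}, $\sum_v\alpha_vu_vb_v=\frac18z_s=\beta b_s$. Multiplying by $B$ gives
\begin{equation}\label{eq:mean}
\sum_v(\alpha'_v-\alpha_v)\,a(v)=0,
\end{equation}
where the sum includes $s$. In particular, $\alpha'$ is a probability vector.

The weights $\alpha'$ produce the matrix $B(I+X)$ with $X=\frac18z_sz_s^T-E_u$. Since $\sum_vw_vu_v^2=\frac1{64}$, we have $\norm X_F\le\frac14$. By \eqref{eq:logdet},
\[
\log V(\alpha')-\log V(\alpha)\ge\tfrac1{16}-\sum_vw_vu_v .
\]
We also have $\sum_v\alpha_vu_v=\beta$ and $x'-x=\beta(s-x)-\sum_v\alpha_vu_v(v-x)$. As $\alpha$ is centered and $|u_v|\le\frac18$,
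\[
\tau\sum_vw_vu_v\le\sum_v\alpha_vu_v\big(n\tau+\ip{\nabla f(x)}{v-x}\big)+\tfrac\tau{64}
=\beta(n\tau-g_k)-\ip{\nabla f(x)}{x'-x}+\tfrac\tau{64}.
\]
Convexity gives $f(x')-f(x)-\ip{\nabla f(x)}{x'-x}\le q_k$. Combining these bounds,
\begin{equation}\label{eq:progress}
\Phi(\alpha')\le\Phi(\alpha)+q_k-\tfrac3{64}\tau .
\end{equation}
An exchange step thus lowers $\Phi$ by at least $\tau/64$.

\paragraph{Lifting Steps.}
Let $\alpha''$ be the new weights. Before the new coordinate is added, \eqref{eq:progress} and the convexity of $\Phi$ give $\Phi(\alpha'')\le\Phi(\alpha)+\tau/32$. Put $t_v:=(\alpha''_v-\alpha_v)/\alpha''_v\in[-1,1]$, with $0/0:=0$. Let $(z''_v)$ attain $V(\alpha'')$. In the enlarged determinant, use the vectors $(\sqrt n\,z''_v,\,t_v)/\sqrt{n+1}$. By \eqref{eq:mean}, the last column of the resulting matrix is $(0,\dots,0,\tau/32)^T/\sqrt{n+1}$. The new volume is therefore at least
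\begin{equation}\label{eq:lift}
\Big(\frac n{n+1}\Big)^{n/2}\frac{\tau\,V(\alpha'')}{32\sqrt{n+1}}\ \ge\ \frac{\tau\,V(\alpha'')}{32\sqrt{e(n+1)}} .
\end{equation}
It is positive, so the components of $a$ remain linearly independent affine functions on $\R^d$. Thus $n\le d+1$ throughout, and there are at most $d$ lifting steps.

\paragraph{Counting Iterations.}
The quantity $D_f(s,x):=f(s)-f(x)-\ip{\nabla f(x)}{s-x}$ lies in $[0,C_f/2]$. The identity
\[
\ip{\nabla f(x')-\nabla f(x)}{s-s'}=D_f(s,x)-D_f(s',x)-D_f(s,x')+D_f(s',x')
\]
shows that all components of $a(v)$ after the first are at most $C_f$ in absolute value. Hadamard's inequality gives $V\le\Gamma_f^{n-1}$. Hence
\[
\Psi:=\frac{f(x_\alpha)-f^*}\tau+\log\frac{\Gamma_f^{n-1}}{V(\alpha)}
\]
is nonnegative. It starts at $0$, and centering does not increase it.

Consider the iterations before the first one with $g_k\le\eps$. During them, $\tau\ge\eps/(2(d+1))$. The curvature bound gives $g_0\le\Gamma_f$. The first shrink step sets $\tau=g_0/2$ and each later one at least halves $\tau$, so there are at most $1.45\Lambda$ shrink steps. Each raises $\Psi$ by at most $2(d+1)$, because $f(x^{(k)})-f^*\le g_k$. By \eqref{eq:lift} and $\Lambda\ge\log4$, a lifting step raises $\Psi$ by at most
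\[
\tfrac1{32}+\log\big(32\sqrt{e(d+1)}\,\Gamma_f/\tau\big)\le4+1.5\Lambda\le4.5\Lambda .
\]
An exchange step lowers $\Psi$ by at least $\frac1{64}$. The number of iterations is thus at most
\[
64\,(2.9+4.5)(d+1)\Lambda+1.45\Lambda+d\ \le\ 500(d+1)\Lambda .
\]

\paragraph{Counting Gradients.}
It remains to implement the centering. Let $P$ be the convex hull of the listed atoms, and put $\phi(x):=\min\{-\tau\log V(\alpha):x_\alpha=x\}$. This function is closed and convex, finite on the relative interior of $P$, and known to the algorithm. Minimizing $\Phi$ amounts to minimizing $\psi:=f+\phi$ over $P$. Let $x^\circ$ be a minimizer.

We run one of the two methods below. We keep the best weights seen so far, including the incoming ones, and stop as soon as they are centered. By Lemma~\ref{lem:center}, accuracy $\delta:=\tau^2/(512(C_f+2n\tau))$ suffices, and $\log((d+1)\Gamma_f/\delta)=O(\Lambda)$.

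The first method is the center-of-gravity method in the affine hull of $P$. Each step takes one gradient of $f$ at a point of $P$, and cuts the current region through its centroid with a subgradient of $\psi$. Such a cut leaves at most a fraction $1-1/e$ of the volume \cite{Gru60}. Let $0<\lambda\le\frac12$. After $O(d\log\frac1\lambda)$ steps, either a minimizer has been found or a point of $(1-\lambda)x^\circ+\lambda P$ has been cut off. The centroid that cut it off has no larger value. Since $V$ is monotone and homogeneous of degree $n$ in the weights, that value is at most $\psi(x^\circ)+\lambda(\Gamma_f+2n\tau)$. So $O(d\Lambda)$ gradient queries suffice for each centering.

The second method is the accelerated composite method of similar triangles \cite[Section~6.1.3]{Nes18}. Started at a point $x_0$ of the domain of $\phi$, it uses $N$ gradients of $f$ at points of $P$ and returns $x_N$ with $\psi(x_N)-\psi(x^\circ)\le4L\norm{x_0-x^\circ}^2/N^2$. By strong convexity, restarting it every $\lceil4\sqrt{L/\mu}\rceil$ steps halves the squared distance to $x^\circ$. Initially $\mu\norm{x_0-x^\circ}^2\le C_f$. So $O(\sqrt{L/\mu}\,\Lambda)$ gradient queries suffice for each centering.

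Multiplying by the number of iterations gives both gradient bounds. \qed

\end{document}
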